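# Compact Systems for Planar Subcubic Graphs: Tight Bounds for Balanced and Acyclic Induced Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barahona and Mahjoub proved that, for series-parallel graphs with $n$ nodes, the balanced and the acyclic induced subgraph polytopes are projections of systems with $O(n)$ inequalities. It is shown here that these two results cannot be extended equally far. For planar graphs of maximum degree three, the balanced polytope needs $\Theta(n^{3/2})$ inequalities in the worst case, however many extra variables are used. If the treewidth is also at most $k\le\sqrt n$, the worst case is $\Theta(kn)$. It follows that a class of graphs closed under topological minors has linear-size systems for all its signings if and only if it has bounded treewidth. The worst-case bound $\Theta(n^{3/2})$ is also proved for cut polytopes and perfect matching polytopes of planar graphs. In contrast, the acyclic polytope of every planar digraph of maximum degree three has a system with $O(n)$ inequalities and variables.

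**Key words.** polyhedral combinatorics, compact systems, extension complexity, balanced subgraphs, acyclic subgraphs, cut polytope

**AMS subject classifications.** 05C10, 05C22, 90C27

## 1. Introduction

By composing polyhedra along two-node cutsets, Barahona and Mahjoub [6, Theorems 4.3 and 6.4] obtained systems of linear size for two polytopes of a series-parallel graph. We ask how far the class of graphs can be enlarged, by any method, before linear size is lost.

Graphs are finite and loopless. A graph is *subcubic* if its degrees are at most three. In a *signed graph* $G=(V,E)$ each edge is positive or negative, and a cycle is *odd* if it has an odd number of negative edges. A set $W\subseteq V$ is *balanced* if it induces no odd cycle. Equivalently, $W$ has a two-coloring under which the induced edges with differently colored ends are exactly the negative ones. We write $P(G)$ for the convex hull of the incidence vectors of balanced sets. For a digraph $D$, we write $P'(D)$ for the corresponding hull of the node sets that induce no directed cycle. Both polytopes are *down-monotone*: if they contain $x$, they contain every $x'$ with $0\le x'\le x$.

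A *system for* a polyhedron $P$ is a linear system whose solution set is carried onto $P$ by an affine map. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in such a system; equations and variables are not counted. Taking an affine image of $P$, or intersecting $P$ with an affine subspace, does not increase this number.

The linear bounds of [6] extend to all graphs of bounded treewidth, by a theorem of Kolman, Koutecký, and Tiwary [14]. They fail for planar graphs. Indeed, stable set polytopes are special cases of both polytopes, and for planar graphs these can have superpolynomial extension complexity [1].

Between these results lie the planar subcubic graphs. They belong to every class that has unbounded treewidth and is closed under topological minors. Baïou and Barahona [3] showed that both optimization problems are polynomially solvable on them, so a lower bound cannot come from a reduction of an NP-hard problem. The situation is similar for the cut and perfect matching polytopes of planar graphs, for which Barahona [4] gave systems of polynomial size. We know of no earlier superlinear lower bound for any of these tractable planar families. The closest result is the near-cubic bound of Pelleriti and Pokutta [19] for spanning trees of complete graphs. It transfers to sparse graphs with large clique minors, but not to planar graphs, whose spanning tree polytopes have linear-size systems [21].

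In §2 we prove that the cut polytope of a triangular grid with $n$ nodes needs $\Omega(n^{3/2})$ inequalities. In §3 we deduce the worst-case bound $\Omega(kn)$ for $P(G)$, where $G$ is planar and subcubic with treewidth at most $k\le\sqrt n$. We then determine the classes closed under topological minors to which [6, Theorem 4.3] extends. In §4 we give systems that match these bounds, and smaller semidefinite systems. Further consequences for cuts and perfect matchings appear in §5. In §6 we show that $P'(D)$ has a linear-size system for every planar subcubic digraph.

## 2. A lower bound for triangular grids

Let $H=(V,E)$ be a graph. A *coloring* is a map $\sigma:V\to\{-1,1\}$. Let $\delta(\sigma)$ be the set of edges with differently colored ends, and let $z^\sigma$ be its incidence vector. The *cut polytope* $\operatorname{CUT}(H)$ is the convex hull of the vectors $z^\sigma$. It satisfies the *cycle inequalities*

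$$\sum_{e\in F}(1-z(e))+\sum_{e\in C\setminus F}z(e)\ge1, \tag{2.1}$$

where $C$ is the edge set of a cycle and $F\subseteq C$ has odd cardinality. At $z^\sigma$, the left-hand side equals $|F\,\triangle\,(\delta(\sigma)\cap C)|$.

We begin with a counting lemma. It is a form of Kraft's inequality, in the spirit of the coding lemma of Paturi, Pudlák, and Zane [18].

Let $B_1,\dots,B_q$ be an ordered partition of $V$ into nonempty blocks, and let $\mathcal A$ be a set of colorings. The block $B_i$ is *locked* at $\sigma\in\mathcal A$ if no member of $\mathcal A$ agrees with $\sigma$ on $B_1\cup\dots\cup B_{i-1}$ and with $-\sigma$ on $B_i$. Let $X(\sigma)$ be the number of blocks locked at $\sigma$.

**Lemma 2.1.** *For every $\mathcal A$ and every ordered partition,*
$$\sum_{\sigma\in\mathcal A}2^{X(\sigma)}\le 2^{|V|}.$$

*Proof.* We use induction on $q$, the case $q=0$ being trivial. For a coloring $\rho$ of $B_1$, take the members of $\mathcal A$ that extend $\rho$, and let $\mathcal A_\rho$ be the set of their restrictions to $V\setminus B_1$. Put $c(\rho)=0$ if $\mathcal A_\rho$ is empty. Otherwise put $c(\rho)=2$ if $\mathcal A_{-\rho}$ is empty, and $c(\rho)=1$ if it is not.

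Suppose that $\sigma\in\mathcal A$ extends $\rho$. Then $B_1$ is locked at $\sigma$ exactly when $c(\rho)=2$. A later block is locked at $\sigma$ exactly when it is locked, with respect to $\mathcal A_\rho$, at the restriction of $\sigma$. By induction the sum is at most
$$\sum_\rho c(\rho)\,2^{|V|-|B_1|}.$$
Since $c(\rho)+c(-\rho)\le2$, this is at most $2^{|V|}$. □

The *triangular lattice* has the node set
$$\Lambda=\{a\in\mathbb Z^3: a_1+a_2+a_3=0\},$$
and two nodes are adjacent if their difference is a permutation of $(1,-1,0)$. Let $b\in\mathbb Z^3$ satisfy $\ell=-(b_1+b_2+b_3)\ge2$. The nodes $a\ge b$ form a triangle of side $\ell$. With the corners removed, its three sides are
$$R_r(b)=\{a\in\Lambda: a_r=b_r,\ a_s>b_s\text{ for }s\ne r\},\qquad r=1,2,3.$$
These are disjoint paths with $\ell-1$ nodes each.

The end $b+(0,1,\ell-1)$ of $R_1(b)$ is adjacent to the end $b+(1,0,\ell-1)$ of $R_2(b)$, and similarly at the other two corners. Let $K(b)$ be the set of these three edges. Together with the three paths they form a cycle $C(b)$, which we call a *truncated triangle*. The corners are removed in order to obtain the following property:

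$$R_r(b)\subseteq\{a: a_r=b_r\},\qquad R_s(b)\subseteq\{a: a_r>b_r\}\quad\text{for }s\ne r. \tag{2.2}$$

**Theorem 2.2.** *Let $H=(V,E)$ be a finite subgraph of the triangular lattice that contains $N$ truncated triangles. If a polyhedron $M$ contains $\operatorname{CUT}(H)$ and satisfies the cycle inequalities of $H$, then $\operatorname{xc}(M)\ge N/4$.*

*Proof.* Let $M=\pi(Q)$, where $\pi$ is affine and $Q$ is defined by equations and by the inequalities $g_j(y)\ge0$, $1\le j\le m$. We use the covering method of Yannakakis [22]. For each coloring $\sigma$, choose $y^\sigma\in Q$ with $\pi(y^\sigma)=z^\sigma$, and put
$$\mathcal A_j=\{\sigma: g_j(y^\sigma)>0\}.$$
For $r=1,2,3$, partition $V$ into the nonempty sets $\{a\in V:a_r=i\}$, ordered by decreasing $i$. For $\sigma\in\mathcal A_j$, let $X_{jr}(\sigma)$ be the number of blocks of the $r$th partition that are locked at $\sigma$ with respect to $\mathcal A_j$.

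Fix a coloring $\sigma$ and a truncated triangle $C=C(b)$ of $H$. Consider inequality (2.1) with
$$F=(\delta(\sigma)\cap C)\,\triangle\,K(b).$$
A cut meets a cycle in an even number of edges, so $|F|$ is odd. At $z^\sigma$ the left-hand side equals 3. Now let $\tau$ agree with $-\sigma$ on one of the three paths and with $\sigma$ on the other two. Then $\delta(\tau)\cap C$ differs from $\delta(\sigma)\cap C$ in exactly two edges, both in $K(b)$. Hence $z^\tau$ satisfies the inequality with equality.

The points $y\in Q$ whose images satisfy this inequality with equality therefore form a nonempty face of $Q$. This face has the form $\{y\in Q:g_j(y)=0\text{ for }j\in J\}$, and it does not contain $y^\sigma$. So there is an index $j=j(\sigma,b)\in J$ such that $\mathcal A_j$ contains $\sigma$ but none of the colorings $\tau$ described above.

By (2.2), these $\tau$ include every coloring that agrees with $\sigma$ where $a_r>b_r$ and with $-\sigma$ where $a_r=b_r$. Thus, for each $r$, the block $\{a\in V:a_r=b_r\}$ is locked at $\sigma$ with respect to $\mathcal A_j$. The three blocks determine $b$. Counting the truncated triangles according to the value of $j(\sigma,b)$ gives

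$$N\le\sum_{j:\,\sigma\in\mathcal A_j}X_{j1}(\sigma)X_{j2}(\sigma)X_{j3}(\sigma)\qquad\text{for every }\sigma. \tag{2.3}$$

Every integer $X\ge0$ satisfies $X^3\le4\cdot2^X$. This is checked directly for $X\le4$, and it then follows by induction because $(5/4)^3<2$. By the inequality of the arithmetic and geometric means,
$$X_{j1}X_{j2}X_{j3}\le\tfrac43\left(2^{X_{j1}}+2^{X_{j2}}+2^{X_{j3}}\right).$$
We sum (2.3) over all $\sigma$ and apply Lemma 2.1 to each pair $(j,r)$. This gives $N\,2^{|V|}\le4m\,2^{|V|}$. □

The *triangular grid* $T_w$ is the subgraph induced by $\{a\in\Lambda:a\ge(-w,0,0)\}$. It has $(w+1)(w+2)/2$ nodes and $3w(w+1)/2$ edges. It contains $C(b)$ whenever $b+(w,0,0)$ is nonnegative and has coordinate sum at most $w-2$. There are $\binom{w+1}{3}$ such vectors.

**Corollary 2.3.** *For $w\ge2$, we have $\operatorname{xc}(\operatorname{CUT}(T_w))\ge\frac14\binom{w+1}{3}$.*

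## 3. Application to balanced induced subgraphs

Our bound applies to $P(G)$ and also to its usual relaxation $L(G)$. The latter is defined by $0\le x\le1$ and

$$\sum_{v\in V(C)}(1-x(v))\ge1\qquad\text{for every odd cycle }C. \tag{3.1}$$

**Lemma 3.1.** *For every planar graph $H=(V,E)$ there is a simple planar subcubic graph $G$, with at most $15|E|$ nodes and all edges negative, that has the following property. For every polytope $R$ with $P(G)\subseteq R\subseteq L(G)$, some polytope $M$ with $\operatorname{xc}(M)\le\operatorname{xc}(R)$ contains $\operatorname{CUT}(H)$ and satisfies the cycle inequalities of $H$.*

*Proof.* Fix a plane drawing of $H$. Replace each node $v$ by a path with one node $(v,e)$ for each edge $e$ at $v$, following the order of these edges around $v$. Replace each edge $e=uv$ by a four-cycle $p_e,e^0,q_e,e^1$, and join $p_e$ to $(u,e)$ and $q_e$ to $(v,e)$. Make the edges $p_ee^1$ negative and all other edges positive.

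This graph is simple, planar, and subcubic. It has $6|E|$ nodes and hence at most $9|E|$ edges. We obtain $G$ by replacing each positive edge by a path of two negative edges, which preserves the parity of every cycle.

Intersect $R$ with the equations $x(e^0)+x(e^1)=1$ for $e\in E$, and with $x(u)=1$ for all remaining nodes $u$. Let $M$ be the image of this intersection under $z(e)=x(e^1)$. Then $\operatorname{xc}(M)\le\operatorname{xc}(R)$.

Given a coloring $\sigma$ of $H$, delete $e^0$ if $e\in\delta(\sigma)$ and delete $e^1$ otherwise. Give the path of $v$ the color $\sigma(v)$. For $e=uv$, give $p_e$ the color $\sigma(u)$, and give $q_e$ and the surviving one of $e^0,e^1$ the color $\sigma(v)$. Before the subdivision, this coloring shows that no odd cycle survives, so the same is true in $G$. Hence $z^\sigma\in M$.

Finally, let $C$ and $F$ be as in (2.1). Follow $C$ in $G$, passing through $e^1$ for $e\in F$ and through $e^0$ for $e\in C\setminus F$. This gives an odd cycle of $G$. Under our equations, its inequality (3.1) becomes (2.1). □

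**Theorem 3.2.** *There is a constant $\gamma>0$ with the following property. For all integers $1\le k\le\sqrt n$, there is a simple planar subcubic graph $G$ with $n$ nodes, treewidth at most $k$, and all edges negative, such that*
$$\operatorname{xc}(R)\ge\gamma kn$$
*for every polytope $R$ with $P(G)\subseteq R\subseteq L(G)$. In particular, $k=\lfloor\sqrt n\rfloor$ gives $\operatorname{xc}(P(G))=\Omega(n^{3/2})$.*

*Proof.* Applied to $T_w$, the construction of Lemma 3.1 gives a planar graph with at most $45w^2$ nodes. A planar graph with $p$ nodes has treewidth $O(\sqrt p)$, so this graph has treewidth at most $cw$ for an absolute constant $c\ge7$. Put $w=\lfloor k/c\rfloor$.

If $w\le1$, take $G$ without edges. Then $R$ is the unit cube, and $\operatorname{xc}(R)\ge n\ge kn/(2c)$.

Otherwise let $H$ consist of $\mu=\lfloor n/(45w^2)\rfloor$ disjoint translates of $T_w$. Since $45w^2\le k^2\le n$, we have $\mu\ge n/(90w^2)$. Construct $G$ from $H$ as in Lemma 3.1 and add isolated nodes to reach $n$; the proof of the lemma is unaffected. The treewidth of $G$ is at most $k$, and Theorem 2.2 gives
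$$\operatorname{xc}(R)\ge\frac\mu4\binom{w+1}3\ge\frac{\mu w^3}{32}\ge\frac{nw}{2880}.$$
Since $w\ge k/(2c)$, the result follows. □

A graph is a *topological minor* of another if some subdivision of the first is a subgraph of the second. The series-parallel graphs are closed under taking topological minors. Among all classes with this closure property, we can now say where linear size ends.

**Theorem 3.3.** *Let $\mathcal G$ be a class of simple graphs closed under topological minors. Let $f(n)$ be the maximum of $\operatorname{xc}(P(G))$ over all signings of members of $\mathcal G$ with at most $n$ nodes.*

(i) *If $\mathcal G$ has bounded treewidth, then $f(n)=O(n)$.*

(ii) *Otherwise $f(n)=\Omega(n^{3/2})$.*

*Proof.* Part (i) follows from [14]. There it is shown that, on graphs of bounded treewidth, the convex hull of the assignments satisfying a fixed monadic second-order formula has extension complexity $O(n)$. We use a formula with a free node set $W$ and a free edge set $\Sigma$, stating that $W$ is balanced when $\Sigma$ is the set of negative edges. We then fix $\Sigma$ by equations.

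For (ii), the graphs that exclude a fixed planar minor have bounded treewidth [20]. So every planar graph is a minor of a member of $\mathcal G$. A subcubic minor is also a topological minor. Hence $\mathcal G$ contains every simple planar subcubic graph, and Theorem 3.2 applies. □

## 4. Systems that attain the bounds

The upper bounds are built from two known results.

- Barahona and Mahjoub [5]: if $H$ is planar, then $\operatorname{CUT}(H)$ is defined by $0\le z\le1$ and the cycle inequalities.
- Lipton, Rose, and Tarjan [15]: a simple planar graph with $n$ nodes has a chordal supergraph on the same nodes with $O(n\log n)$ edges and $O(n^{3/2})$ triangles. These are their bounds on the fill and on the multiplication count of nested dissection.

The bound $O(n^{3/2})$ below is a direct combination of the two. The bound $O(kn)$ also uses fans of triangles, as in [17].

**Lemma 4.1.** *If $H$ is a simple planar graph with $n$ nodes and treewidth at most $k$, where $k\ge1$, then $\operatorname{xc}(\operatorname{CUT}(H))=O(n\min\{k,\sqrt n\})$.*

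*Proof.* We impose $0\le z\le1$ on the edges of $H$. We also choose some triples of nodes and impose the four cycle inequalities of each, with new variables for nonadjacent pairs. Every cut of $H$ extends to a solution. Call a cycle *served* if its cycle inequalities follow from this system. By [5], it suffices to serve all cycles of $H$.

Suppose that a chord $f$ splits a cycle $C$ into served cycles $C_1$ and $C_2$, and let $F\subseteq C$ have odd cardinality. We may assume that $|F\cap C_1|$ is odd. The inequality for $(C,F)$ is the sum of those for $(C_1,F\cap C_1)$ and $(C_2,(F\cap C_2)\cup\{f\})$. So $C$ is served. Induction on the length of a cycle now gives two facts.

(a) If all chordless cycles of a supergraph of $H$ are served, then all cycles of $H$ are served.

(b) For a node $r$ of a graph $J$, the triples $\{r,u,v\}$ with $uv\in E(J-r)$ serve all cycles of $J$ through $r$.

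By (a) and [15], $O(n^{3/2})$ triples are enough.

Now let $k<\sqrt n$. Take a rooted tree decomposition of width at most $k$ in which every bag has at most two children. Assign each node of $H$ to the highest bag containing it, and let the weight of a bag be the number of nodes assigned to it. Working upwards, mark a bag if its weight, together with that of the unmarked descendants joined to it through unmarked bags, exceeds $k^2$. This marks at most $n/k^2$ bags. Then mark the root and all lowest common ancestors of marked bags.

There are $O(n/k^2)$ marked bags, and the unmarked bags form $O(n/k^2)$ subtrees. Each such subtree $U$ has weight at most $k^2$ and at most two marked neighbors. Let $S_U$ be the union of these neighbors, and let $V_U$ be the union of $S_U$ and the bags of $U$. Then
$$|S_U|\le2k+2,\qquad |V_U\setminus S_U|\le k^2.$$

Form $H'$ from $H$ by making each marked bag a clique. The marked bags and the sets $V_U$ form a tree decomposition of $H'$ in which adjacent bags meet in cliques. Every chordless cycle of $H'$ therefore lies in one of these sets.

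In a marked bag we take all $O(k^3)$ triples. In $V_U$, every added edge has both ends in $S_U$, so $H'[V_U]$ has $O(k^2)$ edges. By (b), its cycles that meet $S_U$ are served by $O(k^3)$ triples. Its other cycles lie in a planar graph with at most $k^2$ nodes, and by the first part they are also served by $O(k^3)$ triples. The total is $O(n/k^2)\cdot O(k^3)=O(kn)$. □

**Theorem 4.2.** *If $G$ is a planar subcubic signed graph with $n$ nodes and treewidth at most $k$, where $k\ge1$, then $\operatorname{xc}(P(G))=O(n\min\{k,\sqrt n\})$. Thus Theorem 3.2 is best possible up to a constant factor.*

*Proof.* Let $H$ have a node $(v,e)$ for each node $v$ of $G$ and each edge $e$ at $v$. For each edge $e=uv$ of $G$, join $(u,e)$ to $(v,e)$ and call this edge $e$ again. For each $v$, join the nodes $(v,e)$ pairwise, and let $I_v$ be the set of these edges. The graph $H$ is simple and planar, with at most $3n$ nodes and treewidth at most $3k+2$.

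Let $\Phi$ be the face of $\operatorname{CUT}(H)$ on which $z(e)=1$ for the negative edges of $G$ and $z(e)=0$ for the positive ones. Let $\lambda_v(z)$ be the sum of $z$ over $I_v$, halved if $v$ has degree three. At a cut, $\lambda_v$ equals 0 if all the nodes $(v,e)$ have the same color, and it equals 1 otherwise. We claim that $P(G)$ is the projection of

$$z\in\Phi,\qquad 0\le x(v)\le1-\lambda_v(z)\quad\text{for all }v. \tag{4.1}$$

At an extreme point $z$ of $\Phi$, the set $\{v:\lambda_v(z)=0\}$ is balanced. By convexity, $1-\lambda(z)\in P(G)$ for all $z\in\Phi$. Since $P(G)$ is down-monotone, it contains the projection.

Conversely, take a balanced set $W$ with a two-coloring that shows it to be balanced. For $v\in W$, give all nodes $(v,e)$ the color of $v$. Color the remaining nodes of $H$, one edge of $G$ at a time, so as to respect the sign of that edge. The resulting cut lies in $\Phi$ and has $\lambda_v=0$ for $v\in W$. This proves the claim, and Lemma 4.1 completes the proof. □

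The exponent $3/2$ is specific to linear systems. The next proof uses the argument of [12] for inequalities whose slack takes two values. A polynomial gap between linear and semidefinite systems was obtained earlier for cyclic polytopes [9].

**Theorem 4.3.** *If $G$ is a planar subcubic signed graph with $n\ge2$ nodes, then $P(G)$ is an affine image of an affine section of the cone of positive semidefinite matrices of order $O(n\log n)$.*

*Proof.* Let $H$ be as in the preceding proof, and let $H'$ be its chordal supergraph from [15]. For each cut $z^\sigma$ of $H'$, put $u^\sigma=(1,z^\sigma)$. Consider the positive semidefinite matrices $Y$ in the affine hull of the matrices $u^\sigma(u^\sigma)^T$, and write the first column of $Y$ as $(1,z)$.

Let $h^T(1,z)$ be the slack of a cycle inequality of a triangle of $H'$. At a cut it equals 0 or 2, so $(h^Tu^\sigma)^2=2h^Tu^\sigma$. The identity $h^TYh=2h^T(1,z)$ therefore holds on the whole affine hull, and $Y\succeq0$ implies the inequality.

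By fact (a) above and [5], the restrictions of these vectors $z$ to $E(H)$ form exactly $\operatorname{CUT}(H)$. We add the equations of $\Phi$ and append the $2n$ slacks of (4.1) as diagonal entries. □

## 5. Cuts and perfect matchings

In this section all graphs are simple. We first settle the order of the smallest systems for the polytopes studied in [4].

**Theorem 5.1.** *Over planar graphs with at most $n$ nodes, the maximum extension complexity of the cut polytope is $\Theta(n^{3/2})$. The same holds for the perfect matching polytope, where the lower bound is attained by cubic graphs.*

*Proof.* For cuts, combine Corollary 2.3 and Lemma 4.1. For matchings, recall that the cuts of a connected plane graph correspond to the edge sets of its dual in which every degree is even.

The lower bound uses Fisher's construction [10]. Extend $T_w$ to a triangulation $H$ by adding one node in the outer face. Replace each node of the cubic dual $H^*$ by a triangle. This gives a planar cubic graph with $O(w^2)$ nodes. Its perfect matchings restrict to exactly those edge sets of $H^*$ in which every degree is odd. The complements of these sets are the cuts of $H$. Hence $\operatorname{CUT}(T_w)$ is an affine image of its perfect matching polytope.

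For the upper bound, we may assume that the graph $G$ is connected and has a perfect matching $M_0$. The edge sets in which every degree is odd are the sets $M_0\triangle Z$, where $Z$ is a cut of the dual $G^*$. Their convex hull is an affine image of $\operatorname{CUT}(G^*)$, and the perfect matching polytope is the face of this hull on which the coordinate sum is smallest. Loops and parallel edges of $G^*$ only contribute zero or repeated coordinates. Since $G^*$ has $O(n)$ nodes, Lemma 4.1 applies. □

For cuts there is also a bound that holds for every individual graph. By Lemma 4.1, the grids show that the exponent 3 in it cannot be raised.

**Corollary 5.2.** *There are constants $c,d>0$ such that every graph $H$ of treewidth $k\ge2$ satisfies $\operatorname{xc}(\operatorname{CUT}(H))\ge ck^3/(\log k)^d$.*

*Proof.* The cut polytope of a minor of $H$ is a projection of a face of $\operatorname{CUT}(H)$. Put $h=\lceil3\log_{1.5}k\rceil+1$. If $H$ has a $K_h$ minor, we use the bound $\operatorname{xc}(\operatorname{CUT}(K_h))\ge1.5^{h-1}$ of [13].

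Otherwise we use [11]: there is a polynomial $p$ such that a graph with neither a $K_h$ minor nor an $s\times s$ grid minor has treewidth at most $p(h)s$. So $H$ has a square grid minor of side at least $k/p(h)-1$. Contracting horizontal edges in a brick pattern shows that $T_w$ is a minor of the square grid of side $2w+2$. Corollary 2.3 gives the bound for large $k$, and small $k$ are absorbed by $c$. □

## 6. Acyclic induced subgraphs

In [6] the results for $P'(D)$ run parallel to those for $P(G)$. We now show that Theorem 3.2 has no such counterpart.

Let $D=(V,A)$ be a plane digraph without repeated arcs; opposite arcs are allowed. It is *bimodal* if, at each node, the entering arcs are consecutive in the cyclic order. Every plane digraph with at most three arcs at each node is bimodal.

The weights in the next lemma are a combinatorial form of the turning number of a simple closed curve. The count of angles is familiar from upward drawings [8]. Arc weights that give all directed cycles the same value are studied in [7].

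**Lemma 6.1.** *If $D$ is a bimodal plane digraph, there is $\theta\in\mathbb R^A$ such that $\theta(C)\in\{-1,1\}$ for every directed cycle $C$.*

*Proof.* Subdigraphs of $D$ are bimodal, so we may treat each strong component separately. Assume that $D$ is strongly connected and has an arc. Call an angle between consecutive arcs at a node *mixed* if one arc enters the node and the other leaves it. Every node has exactly two mixed angles.

For a bounded face $f$, let $s(f)$ be the number of its angles that are not mixed. Let $\partial f\in\mathbb R^A$ be the signed incidence vector of its counterclockwise boundary. These vectors are linearly independent, so we can choose $\theta$ with
$$\theta^T\partial f=1-s(f)/2\qquad\text{for every bounded face }f.$$

Let $C$ be a directed cycle of length $\ell$, with $p$ nodes, $q$ arcs, and $r$ faces strictly inside it. By Euler's formula, $p-q+r=1$. The faces inside $C$ have $2q+\ell$ angles in total.

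At a node of $C$, there is a mixed angle on each side of $C$, so exactly one lies inside. Each of the $p$ inner nodes contributes two mixed angles. The values $s(f)$ of the inner faces therefore sum to $2q-2p$, and
$$\sum_{f\text{ inside }C}\theta^T\partial f=r-q+p=1.$$
The vectors $\partial f$ in this sum add up to the incidence vector of $C$ or to its negative. □

We combine this lemma with the reduction to feedback arc sets that is used for optimization in [3] and, for bimodal digraphs, in [2].

**Theorem 6.2.** *Let $D=(V,A)$ be a bimodal plane digraph with $n$ nodes, for instance a planar subcubic digraph, and let $\theta$ be as in Lemma 6.1. Then $P'(D)$ is the projection onto the variables $x$ of the system*

$$\begin{aligned}
&0\le x(v)\le1, && v\in V,\\
&\alpha(v)-\alpha(u)\le1-x(v)+\theta(u,v), && (u,v)\in A,\\
&\beta(v)-\beta(u)\le1-x(v)-\theta(u,v), && (u,v)\in A.
\end{aligned} \tag{6.1}$$

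*This system has $3n$ variables and $2n+2|A|=O(n)$ inequalities.*

*Proof.* Let $0\le x\le1$ and put $y=1-x$. The potentials $\alpha$ and $\beta$ exist if and only if neither of the two length functions $y(v)\pm\theta(u,v)$ gives a directed cycle negative length. By Lemma 6.1, this is equivalent to

$$\sum_{v\in V(C)}y(v)\ge1\qquad\text{for every directed cycle }C. \tag{6.2}$$

Every point of $P'(D)$ satisfies (6.2).

For the converse, split each node $v$ into a node that receives its entering arcs and a node that sends its leaving arcs, and add an arc $a_v$ from the first to the second. Since $D$ is bimodal, the new digraph is planar. We use the Lucchesi–Younger theorem [16] in its planar form. It states that a nonnegative arc vector giving every directed cycle weight at least one dominates a convex combination of incidence vectors of feedback arc sets.

Suppose that $y$ satisfies (6.2). Give $a_v$ the weight $y(v)$ and all other arcs weight zero. The feedback arc sets in the convex combination then use only the arcs $a_v$, so they correspond to complements of acyclic node sets of $D$. Hence $x$ is dominated by a point of $P'(D)$. Since $P'(D)$ is down-monotone, $x\in P'(D)$. □

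Planar subcubic graphs are closed under topological minors and have unbounded treewidth. So the analogue of Theorem 3.3(ii) for $P'(D)$ is false. We do not know a characterization of the classes on which $P'(D)$ has linear-size systems.
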